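\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}

\title{Exploratory portfolio and consumption without short sales:\\
Short proofs from a single Gibbs family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the solution, due to Li, Yu, Yuan and Zeng, of the
entropy-regularized portfolio and consumption problem in which the randomized
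portfolio must have a nonnegative mean. After one completion of the square, the
candidate policies form a single Gibbs family on the joint action space. One
tail bound, Gibbs' inequality and It\^o's formula then identify the value
function and the optimal policy, for CRRA and logarithmic utility at once. The
same family yields the two convergence theorems of that work at full strength.
In the zero-temperature limit, a dilation inequality replaces Laplace's method
and Stirling's formula. For policy iteration, one induction replaces a two-stage
argument and gives a formula for the exponent. The partition function is never
differentiated.
\end{abstract}

\section{Introduction}

Utility maximization with a ban on short sales is well understood when the
market coefficients are known. \citet{XS1992} and \citet{CK1992} reduce it to an
unconstrained problem in an auxiliary market with shifted returns. When the
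coefficients must be learned, the exploratory formulation of \citet{WZZ2020}
randomizes the control and rewards its entropy, and \citet{JZ2023} supply the
$q$-function on which policy updates are based. For portfolio and consumption
choice without constraints, \citet{HLLZ2026} obtain Gaussian and Gibbs policies.
\citet{DDJZ2026} point out that a wealth-dependent temperature keeps the CRRA
problem homothetic but may leave it without an optimal policy.

\citet{LYYZ2026}, cited below as LYYZ, join these two lines of work by requiring
the mean of the randomized portfolio to be nonnegative. Their central result,
which we take as the main theorem, is the verified solution of the CRRA problem
(Proposition~3.4 and Theorem~3.6 there, with the solvability result
Theorem~3.2). They also solve the logarithmic problem and prove convergence rates
for vanishing temperature (Theorem~4.3) and for policy iteration (Theorem~5.3).
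Theirs are the only proofs of these statements known to us. They treat portfolio
and consumption separately, distinguish three ranges of the risk aversion
$\gamma$, and study the consumption partition function through its tails, two
derivatives and asymptotics. How much of this analysis is needed?

We show that one tail bound and convexity suffice, by means of three
ingredients.

The first ingredient is a Gibbs family on the joint action space that already
contains the multiplier of the constraint. Shifting the returns by this
multiplier is the auxiliary-market idea, which also appears in Lemma~A.1 of
LYYZ, and the joint density without constraints appears in \citet{HLLZ2026}.
Making the shift once, in the model, leaves a single maximization, and one tail
bound gives admissibility for every $\gamma>0$. As in LYYZ, optimality rests on
Gibbs' inequality and It\^o's formula. We use the latter as a
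performance-difference identity, a standard device
\citep{ZTY2023,SSZ2024} that serves again for policy iteration. Gibbs' inequality
also shows that the coefficient ODE is globally Lipschitz away from zero. This
removes the differentiation under the integral, the two growth estimates and the
continuation argument from the proof of solvability.

The second ingredient is a dilation of the action space about the mode, which
compares the partition functions at two temperatures. Such comparisons are
familiar for log-concave densities, and the resulting bound on the mean energy is
of the kind used in simulated annealing by \citet{KV2006}. Here one inequality
does the work of Laplace's method, Stirling's formula, and the Gaussian and Gamma
moment computations in LYYZ.

The third ingredient is an explicit barrier for the errors of policy iteration.
\citet{MWZ2026} and LYYZ obtain doubly exponential rates by first proving a
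slower rate and then restarting with a quadratic estimate once the error is
small. Our barrier holds from the first iterate. Comparison with self-similar
profiles is used for a related quadratic recursion, that of binary search trees,
by \citet{Drmota2003}. In addition, one Lipschitz estimate for the Gibbs family
replaces the second derivative of the partition function and Pinsker's
inequality. The recent general convergence theorem of \citet{DWYZ2026} assumes
bounded coefficients and a compact action space, so it does not cover this model.

In summary, we prove the following results of LYYZ under their original
hypotheses, using none of the lemmas of that paper.
\begin{enumerate}
\item[(i)] The main theorem and its logarithmic counterpart
(Theorems~\ref{thm:ode}--\ref{thm:log}).
\item[(ii)] The zero-temperature rates for values and policies
(Theorem~\ref{thm:zero}).
\item[(iii)] The doubly exponential convergence of policy iteration
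(Theorem~\ref{thm:pi}).
\end{enumerate}
We do not revisit their explicit temperature threshold (Proposition~3.3) or the
results underlying their learning algorithm (Theorems~5.1 and~5.2).

Section~\ref{sec:model} fixes the model, and
Sections~\ref{sec:exploratory}--\ref{sec:pi} state (i)--(iii) in turn.
Appendix~\ref{app:main} contains the whole proof of the main theorem.
Appendices~\ref{app:zero} and~\ref{app:pi} prove the two convergence theorems.

\section{Market Model and Admissible Policies}\label{sec:model}

The market has horizon $T>0$, interest rate $r>0$, excess returns $e\in\mR^m$ and
a positive definite covariance matrix $\Sigma=\sigma\sigma^\top$. An action
$w=(u,c)\in A:=\mR^m\times(0,\infty)$ consists of portfolio weights and a
consumption rate per unit of wealth. Under a constant action, wealth is the
geometric Brownian motion
\begin{equation}\label{eq:gbm}
  \md X^w_s=X^w_s\bigl[(r+e^\top u-c)\,\md s+u^\top\sigma\,\md W_s\bigr].
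\end{equation}
Fix $\gamma>0$, and let $U(x)=x^{1-\gamma}/(1-\gamma)$ if $\gamma\ne1$ and
$U(x)=\log x$ if $\gamma=1$. The entropy $\cH(f)=-\int f\log f$ carries the
weight $\lambda(t)x^{1-\gamma}$, where $\lambda$ is continuous and positive on
$[0,T]$. (LYYZ take $\lambda$ constant when $\gamma=1$.) Integrals without a
differential are Lebesgue integrals over the action variables, and $C,\delta>0$
are constants that may change from line to line.

\begin{definition}\label{def:P}
Let $\cP$ be the set of product densities $\nu(w)=\pi(u)\eta(c)$ on $A$ with
\[
  \int\bigl(|u|^2+c+|U(c)|+|\log\pi|+|\log\eta|\bigr)\nu<\infty,
  \qquad a_\nu:=\int u\,\nu\in\mR^m_+ .
\]
\end{definition}

For $\nu\in\cP$, put $\bar c_\nu=\int c\,\nu$ and
$M_\nu=\int u^\top\Sigma u\,\nu$. The generator and the running reward are
\begin{align*}
  \cL^\nu&=(r+e^\top a_\nu-\bar c_\nu)\,x\partial_x
  +\tfrac12M_\nu\,x^2\partial_{xx},\\
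  R^\nu(t,x)&=\int U(xc)\,\nu+\lambda(t)x^{1-\gamma}[\cH(\pi)+\cH(\eta)].
\end{align*}

\begin{definition}\label{def:adm}
A policy $\nu(\cdot\mid t,x)=\pi(\cdot\mid t,x)\eta(\cdot\mid t,x)$ is
\emph{admissible} if it has the following properties for every
$(t,x)\in[0,T]\times(0,\infty)$. Inside time integrals it is evaluated at
$(s,X_s)$.
\begin{enumerate}
\item[(i)] Both factors are jointly Borel, and $\nu(\cdot\mid t,x)\in\cP$.
\item[(ii)] The local martingale problem for $\cL^\nu$ on $C_c^2((0,\infty))$,
started at $(t,x)$, has a unique solution $X$ in law on $C([t,T];(0,\infty))$.
These solutions form a Markov family, and
$\int_t^T(\bar c_\nu+M_\nu)\,\md s<\infty$ almost surely.
\item[(iii)] The random variable
$|U(X_T)|+\int_t^T\{\int|U(X_sc)|\,\nu
+\lambda(s)X_s^{1-\gamma}(|\cH(\pi)|+|\cH(\eta)|)\}\,\md s$ is integrable.
\item[(iv)] The random variable
$(\int_t^TX_s^{2(1-\gamma)}M_\nu\,\md s)^{1/2}$ is integrable.
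\end{enumerate}
\end{definition}

This is the admissible class of LYYZ. The constraint enters the solution through
\begin{equation}\label{eq:qp}
  \widehat\mu:=\argmin_{\mu\in\mR^m_+}
  \bigl\{\tfrac12\mu^\top\Sigma\mu-e^\top\mu\bigr\},
  \qquad \ell:=\Sigma\widehat\mu-e,
  \qquad \widehat u:=\widehat\mu/\gamma .
\end{equation}
The minimizer exists and is unique since $\Sigma$ is positive definite. The
gradient there is $\ell$, and the coordinate directions and $\pm\widehat\mu$ are
feasible, so $\ell\ge0$ and $\ell^\top\widehat u=0$. Set
$\kappa=\widehat\mu^\top\Sigma\widehat\mu$ and $\bar r=r+\kappa/(2\gamma)$.
Completing the square gives
\begin{equation}\label{eq:square}
  r+e^\top u-c-\frac\gamma2u^\top\Sigma u=\psi(w)-\ell^\top u,
  \qquad
  \psi(w):=\bar r-c-\frac\gamma2(u-\widehat u)^\top\Sigma(u-\widehat u).
\end{equation}

\section{The Exploratory Problem and Its Optimal Policies}
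\label{sec:exploratory}

The problem is to maximize
\[
  J^\nu(t,x)=\mE_{t,x}\Bigl[U(X_T)+\int_t^TR^\nu(s,X_s)\,\md s\Bigr]
\]
over admissible policies. Its HJB equation is\footnote{The supremum in LYYZ also
allows $\int|U|\eta=\infty$. Since $U(c)\le C(1+c)$, such densities contribute
$-\infty$.}
\begin{equation}\label{eq:hjb}
  \sup_{\nu\in\cP}\bigl\{(\partial_t+\cL^\nu)V+R^\nu\bigr\}=0,
  \qquad V(T,\cdot)=U.
\end{equation}
For $z,\tau>0$, define the Gibbs family
\begin{equation}\label{eq:gibbs}
  G(z,\tau):=\tau\log\int\exp\Bigl(\frac{U(c)+z\psi(w)}{\tau}\Bigr),
  \qquad
  \nu_{z,\tau}(w):=\exp\Bigl(\frac{U(c)+z\psi(w)-G(z,\tau)}{\tau}\Bigr).
\end{equation}
By the form of $\psi$, the density $\nu_{z,\tau}$ is the product of
\begin{equation}\label{eq:factors}
  \pi_{z,\tau}=\N\Bigl(\frac{\widehat\mu}{\gamma},
  \frac{\tau}{\gamma z}\Sigma^{-1}\Bigr)
  \quad\text{and}\quad
  \eta_{z,\tau}(c)=\frac1{Z(z,\tau)}\exp\Bigl(\frac{U(c)-zc}{\tau}\Bigr),
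\end{equation}
where $Z$ is the normalizing constant. The Gaussian integral gives
\begin{equation}\label{eq:G}
  G(z,\tau)=\bar rz+\frac\tau2\log\frac{(2\pi\tau)^m}{(\gamma z)^m\det\Sigma}
  +\tau\log Z(z,\tau),
\end{equation}
so $G(z,\lambda(t))$ is the function $\mathfrak G_{\gamma,\lambda}(t,z)$ of LYYZ.
For a continuous function $z:[0,T]\to(0,\infty)$, let $\nu[z]$ denote the policy
$(t,x)\mapsto\nu_{z(t),\lambda(t)}$. Finally, put $N(w)=1+|u|^2+c$ and, for
$z\in\mR$ and $\nu\in\cP$,
\[
  F(z,\tau;\nu):=\int\bigl[U(c)+z(\psi(w)-\ell^\top u)-\tau\log\nu\bigr]\nu .
\]

\begin{lemma}\label{lem:gibbs}
\emph{(i)} The function $G$ is finite and continuous. Uniformly for $(z,\tau)$ in
a compact subset of $(0,\infty)^2$,
\begin{equation}\label{eq:tail}
  \bigl(N+|U(c)|\bigr)\nu_{z,\tau}\le C\exp(-\delta N).
\end{equation}

\emph{(ii)} For $z,\tau>0$, we have
$G(z,\tau)=\max_{\nu\in\cP}F(z,\tau;\nu)$, and $\nu_{z,\tau}$ is the unique
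maximizer.

\emph{(iii)} If $z:[0,T]\to[a,b]\subset(0,\infty)$ is continuous, then $\nu[z]$
is admissible. Under it, $\mE_{t,x}X_s^p\le Cx^p$ for each $p\in\mR$, where $C$
depends only on $a,b,p$ and the model.
\end{lemma}

Let $g(t)=1+T-t$. A \emph{trial function with slope $z$} is a function
\[
  \varphi(t,x)=z(t)U(x)\quad\text{if }\gamma\ne1,
  \qquad
  \varphi(t,x)=g(t)\log x+k(t),\ \ z:=g\quad\text{if }\gamma=1,
\]
where $z,k\in C^1([0,T])$, $z(T)=1$ and $k(T)=0$.

\begin{lemma}\label{lem:ito}
A trial function $\varphi$ with slope $z$ satisfies
\begin{equation}\label{eq:pointwise}
  (\partial_t+\cL^\nu)\varphi+R^\nu
  =x^{1-\gamma}\bigl[\partial_t\varphi(t,1)+F(z(t),\lambda(t);\nu)\bigr],
  \qquad\nu\in\cP,
\end{equation}
and, for every admissible policy $\nu$,
\begin{equation}\label{eq:difference}
  J^\nu(t,x)-\varphi(t,x)=\mE_{t,x}\int_t^TX_s^{1-\gamma}
  \bigl[\partial_t\varphi(s,1)+F(z(s),\lambda(s);\nu)\bigr]\,\md s .
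\end{equation}
\end{lemma}

\subsection{The CRRA case}

Let $\gamma\ne1$. The coefficient of the value function solves
\begin{equation}\label{eq:ode}
  \frac{h'(t)}{1-\gamma}+G(h(t),\lambda(t))=0,\qquad h(T)=1.
\end{equation}

\begin{theorem}[LYYZ, Theorem 3.2]\label{thm:ode}
Equation \eqref{eq:ode} has a unique maximal positive $C^1$ solution backward
from $T$. It is defined on all of $[0,T]$ if $\gamma<1$. The same holds if
$\gamma>1$ and $G(\underline h,\lambda(t))\le0$ on $[0,T]$ for some
$\underline h\in(0,1]$, and then $h\ge\underline h$.
\end{theorem}

The main theorem assumes only that a positive solution exists.

\begin{theorem}[LYYZ, Proposition 3.4 and Theorem 3.6]\label{thm:main}
Let $h$ be a positive $C^1$ solution of \eqref{eq:ode} on $[0,T]$. Then
$\nu^*:=\nu[h]$, whose Gaussian and Gibbs factors are given by
\eqref{eq:factors}, is admissible and optimal, and the value function is
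\[
  V(t,x)=\frac{h(t)}{1-\gamma}x^{1-\gamma}.
\]
Moreover, $V$ solves \eqref{eq:hjb}, with $\nu^*$ as the unique pointwise
maximizer.
\end{theorem}

\subsection{The logarithmic case}

For $\gamma=1$, the factor $\eta_{z,\tau}$ is the Gamma density with shape
$1+1/\tau$ and rate $z/\tau$.

\begin{theorem}[LYYZ, Proposition 3.7 and Theorem 3.8]\label{thm:log}
For $\gamma=1$, the conclusions of Theorem~\ref{thm:main} hold with
$\nu^*:=\nu[g]$ and
$V(t,x)=g(t)\log x+\int_t^TG(g(s),\lambda(s))\,\md s$.
\end{theorem}

The results of this section are proved in Appendix~\ref{app:main}.

\section{Relation to the Constrained Merton Problem}\label{sec:zero}

The strictly concave function $U(c)+z\psi(w)$ has maximizer and maximum
\[
  w_z:=(\widehat u,z^{-1/\gamma}),\qquad
  G_0(z):=\bar rz+U(z^{-1/\gamma})-z^{1-1/\gamma}.
\]
The classical solution without short sales (\citealp{XS1992}; LYYZ,
Proposition~4.1) is given by the formulas of Section~\ref{sec:exploratory} with
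$G_0$ in place of $G$. For $\gamma\ne1$ it is $V^0=h^0U$, where
\[
  h^0(t)=\Bigl(\exp(\beta_\gamma(T-t))
  +\int_t^T\exp(\beta_\gamma(s-t))\,\md s\Bigr)^\gamma,
  \qquad\beta_\gamma=\frac{(1-\gamma)\bar r}{\gamma},
\]
solves $(h^0)'/(1-\gamma)+G_0(h^0)=0$ with $h^0(T)=1$. For $\gamma=1$ it is
$V^0=g\log x+\int_t^TG_0(g(s))\,\md s$, and we put $h^0=g$. The optimal controls
are $\widehat u$ and $c^0=(h^0)^{-1/\gamma}$. We use these formulas only to name
the limits below.

Since $w_z$ is the mode of $\nu_{z,\tau}$, the mode of $\nu^*$ gives the
classical portfolio at every temperature, and also the classical consumption if
$\gamma=1$. The remaining comparison rests on the next lemma.

\begin{lemma}\label{lem:dilation}
Uniformly for $z\in[a,b]\subset(0,\infty)$ and $0<\tau\le1$,
\[
  |G(z,\tau)-G_0(z)|\le C\tau(1+|\log\tau|),
  \qquad
  \int|w-w_z|\,\nu_{z,\tau}\le C\sqrt\tau .
\]
\end{lemma}

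\begin{theorem}[LYYZ, Theorem 4.3]\label{thm:zero}
Let $\bar\lambda$ be continuous and positive on $[0,T]$, and let the subscript
$\varepsilon$ refer to the temperature $\varepsilon\bar\lambda$. There is $C$
such that the following hold for all sufficiently small $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\gamma\ne1$, then \eqref{eq:ode} has a positive solution
$h_\varepsilon$ on $[0,T]$, and
\[
  \|h_\varepsilon-h^0\|_\infty+\|h_\varepsilon^{-1/\gamma}-c^0\|_\infty
  \le C\varepsilon|\log\varepsilon|.
\]
\item[(ii)] For either utility and all $(t,x)\in[0,T]\times(0,\infty)$,
\[
  |V_\varepsilon-V^0|(t,x)\le Cx^{1-\gamma}\varepsilon|\log\varepsilon|,
  \qquad
  \int\bigl(|u-\widehat u|+|c-c^0(t)|\bigr)\nu^*_\varepsilon(\cdot\mid t)
  \le C\sqrt\varepsilon .
\]
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:zero}.

\section{Convergence of Policy Iteration}\label{sec:pi}

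With $X^w$ as in \eqref{eq:gbm}, the $q$-function of a policy $\nu$ is
\[
  q^\nu(t,x,w)=\lim_{\Delta\downarrow0}\frac1\Delta\,
  \mE_{t,x}\Bigl[J^\nu(t+\Delta,X^w_{t+\Delta})-J^\nu(t,x)
  +\int_t^{t+\Delta}U(X^w_sc)\,\md s\Bigr].
\]
Suppose that
$q^\nu=x^{1-\gamma}[d+\beta^\top u-\frac12u^\top Ku+U(c)-zc]$, where the
coefficients depend only on $t$, the matrix $K$ is positive definite, and $z>0$.
The update of LYYZ replaces $\nu$ by the product of
\begin{equation}\label{eq:update}
  \N\Bigl(\argmin_{\mu\in\mR^m_+}
  \bigl\{\tfrac12\mu^\top K\mu-\beta^\top\mu\bigr\},\ \lambda K^{-1}\Bigr)
  \quad\text{and}\quad\eta_{z,\lambda},
\end{equation}
extended continuously to $t=T$. Its errors will be controlled by the following
barrier.

\begin{lemma}\label{lem:barrier}
If continuous functions $d_n:[0,T]\to[0,D]$, $n\ge0$, satisfy
$d_{n+1}(t)\le B\int_t^Td_n(s)^2\,\md s$ for some $B>0$, then
\[
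  d_n(t)\le D\exp\bigl(1-2^n\theta(t)\bigr),
  \qquad\theta(t):=\exp\bigl(-3BD(T-t)\bigr).
\]
\end{lemma}

\begin{theorem}[LYYZ, Theorem 5.3]\label{thm:pi}
Let $\nu_0$ be an admissible policy that does not depend on $x$ and whose value
$J_0$ solves $(\partial_t+\cL^{\nu_0})J_0+R^{\nu_0}=0$ classically for $t<T$.
If $\gamma\ne1$, assume that \eqref{eq:ode} has a positive solution $h$ on
$[0,T]$ and that $z_0:=(1-\gamma)J_0(\cdot,1)$ is positive and $C^1$ on $[0,T]$.
Then the iterates $\nu_n=\pi_n\eta_n$ of \eqref{eq:update} are well defined, and
they approach $\nu^*=\pi^*\eta^*$ as follows.
\begin{enumerate}
\item[(i)] If $\gamma=1$, then $\nu_n=\nu^*$ for all $n\ge1$, with mode
$(\widehat\mu,1/g(t))$.
\item[(ii)] If $\gamma\ne1$, then $\pi_n$ has mode $\widehat\mu/\gamma$ for all
$n\ge1$. Let $m_n$ be the mode of $\eta_n$. There are $C,\alpha>0$, determined by
the model and $\nu_0$, such that for all $n\ge1$ and at every $t\in[0,T]$,
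\[
  \|\pi_n-\pi^*\|_{L^1}+\|\eta_n-\eta^*\|_{L^1}+|m_n-h^{-1/\gamma}|
  \le C\exp(-\alpha2^{n-1}).
\]
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:pi}.

\appendix

\section{Proofs for Section~\ref{sec:exploratory}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
Let $(z,\tau)$ range over a compact subset of $(0,\infty)^2$.

(i) Put $y=(U(c)+z\psi(w))/\tau$. The concave function $U$ lies below its tangent
of slope $\frac12\min z$, and $\Sigma$ is positive definite, so
$y\le C-2\delta N$. Hence $N\le C(1+|y|)$. As $|\psi|\le CN$, the same bound
holds for $|U(c)|=|\tau y-z\psi|$. Since $y$ is bounded above,
\[
  (N+|U(c)|)\exp(y)\le C(1+|y|)\exp(y)\le C\exp(y/2)\le C\exp(-\delta N).
\]
By dominated convergence, $\int\exp(y)$ is finite, positive and continuous in
$(z,\tau)$. Dividing by it gives \eqref{eq:tail}.

(ii) By (i) and \eqref{eq:G}, $\log Z$ is continuous, so
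$|\log\pi_{z,\tau}|+|\log\eta_{z,\tau}|\le C(N+|U(c)|)$. Thus \eqref{eq:tail}
bounds the integral in Definition~\ref{def:P} for $\nu_{z,\tau}$, uniformly on
the compact set. The portfolio mean is $\widehat u\ge0$, so
$\nu_{z,\tau}\in\cP$. Substituting $U(c)+z\psi=G+\tau\log\nu_{z,\tau}$ in $F$
gives
\[
  G(z,\tau)-F(z,\tau;\nu)
  =\tau\int\nu\log\frac{\nu}{\nu_{z,\tau}}+z\,\ell^\top a_\nu,
  \qquad\nu\in\cP .
\]
By Gibbs' inequality, the first term is nonnegative and vanishes exactly when
$\nu=\nu_{z,\tau}$ almost everywhere. The second is nonnegative because
$\ell,a_\nu\ge0$, and it vanishes at $\nu_{z,\tau}$ because
$\ell^\top\widehat u=0$.

(iii) The factors of $\nu[z]$ are jointly continuous. By the uniform bound in
(ii), the quantities $a_\nu$, $\bar c_\nu$, $M_\nu$, $\int|U(c)|\nu$ and the two
entropies are bounded functions of $t$ alone. The martingale problem therefore
has a unique solution, for which $\log(X/x)$ has independent Gaussian increments
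and bounded mean and variance. This gives the Markov property and the moment
bound, which in turn gives conditions (iii) and (iv) of
Definition~\ref{def:adm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
We have $x\partial_x\varphi=zx^{1-\gamma}$ and
$x^2\partial_{xx}\varphi=-\gamma zx^{1-\gamma}$, so \eqref{eq:square} gives
$\cL^\nu\varphi=zx^{1-\gamma}\int(\psi-\ell^\top u)\nu$. Also
\[
  \partial_t\varphi(t,x)+U(xc)=x^{1-\gamma}[\partial_t\varphi(t,1)+U(c)],
\]
by homogeneity if $\gamma\ne1$ and by $g'=-1$ if $\gamma=1$. Together with
$\cH(\pi)+\cH(\eta)=-\int\nu\log\nu$, this proves \eqref{eq:pointwise}.

Under an admissible policy, $X$ is a positive continuous semimartingale, and
It\^o's formula gives
\[
  U(X_T)+\int_t^TR^\nu\,\md s-\varphi(t,x)
  =\int_t^T\bigl[(\partial_t+\cL^\nu)\varphi+R^\nu\bigr]\,\md s+Y_T,
\]
where $Y$ is a continuous local martingale with $Y_t=0$ and
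$\langle Y\rangle_T=\int_t^Tz^2X_s^{2(1-\gamma)}M_\nu\,\md s$. Since $z$ is
bounded, Definition~\ref{def:adm}(iv) and the Burkholder--Davis--Gundy inequality
make $Y$ a martingale. The left side is integrable by
Definition~\ref{def:adm}(iii), hence so is the time integral on the right. Taking
expectations gives \eqref{eq:difference}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:log}]
In both theorems the stated $V$ is a trial function with a positive slope $z$
(namely $h$ or $g$), and $\partial_tV(t,1)=-G(z(t),\lambda(t))$. For $\varphi=V$,
the bracket in \eqref{eq:pointwise} and \eqref{eq:difference} is therefore $F-G$.
By Lemma~\ref{lem:gibbs}(ii), it is nonpositive and vanishes exactly at
$\nu^*=\nu[z]$, which is admissible by Lemma~\ref{lem:gibbs}(iii). Now
\eqref{eq:pointwise} gives the assertion about \eqref{eq:hjb}, and
\eqref{eq:difference} gives $J^\nu\le V=J^{\nu^*}$ for every admissible $\nu$.
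\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Let $\tau$ range over the values of $\lambda$, and omit it from the notation. Put
$S(z)=\int\psi\,\nu_z\le\bar r$, which is continuous in $(z,\tau)$ by
\eqref{eq:tail}. Since $F$ is affine in its first argument and
$\ell^\top\widehat u=0$, Lemma~\ref{lem:gibbs}(ii) gives
\begin{equation}\label{eq:support}
  G(y)\ge F(y;\nu_z)=G(z)+(y-z)S(z),\qquad y,z>0.
\end{equation}
So $G$ is convex with subgradient $S$, and for each $a>0$ its difference
quotients on $[a,\infty)$ lie between $S(a)$ and $\bar r$. Thus $G$ is Lipschitz
on $[a,\infty)$, uniformly in $\tau$. The Picard--Lindel\"of theorem gives the
unique maximal solution of \eqref{eq:ode}, and also a solution on all of $[0,T]$
of the globally Lipschitz equation
\[
  y'=-(1-\gamma)\,G\bigl(\max\{y,a\},\lambda(t)\bigr),\qquad y(T)=1 .
\]
Suppose that $a\le1$ and $(1-\gamma)G(a,\lambda(t))\ge0$ for all $t$. Then
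$y'\le0$ wherever $y<a$, so $y(t)<a$ would force $y(T)<a\le1$. Hence $y\ge a$,
and $y$ solves \eqref{eq:ode}. For $\gamma>1$, take $a=\underline h$. For
$\gamma<1$, every small $a$ works: since $Z$ decreases in $z$, formula
\eqref{eq:G} gives
$G(a,\tau)\ge G(1,\tau)-\bar r-\frac{m\tau}2\log a$, which tends to $\infty$
uniformly in $\tau$ as $a\downarrow0$.
\end{proof}

\section{Proofs for Section~\ref{sec:zero}}\label{app:zero}

\begin{proof}[Proof of Lemma~\ref{lem:dilation}]
The function $\Phi(w)=G_0(z)-U(c)-z\psi(w)$ is convex, nonnegative and zero at
$w_z$. Put $I(\tau)=\int\exp(-\Phi/\tau)$, so that
$G(z,\tau)-G_0(z)=\tau\log I(\tau)$. For $0<\rho\le1$, the dilation
$w\mapsto w_z+\rho(w-w_z)$ maps $A$ into itself, and convexity gives
$\Phi(w_z+\rho(w-w_z))\le\rho\,\Phi(w)$. Changing variables, we obtain
\[
  I(\rho\tau')\ge\rho^{m+1}I(\tau'),\qquad\tau'>0 .
\]
The choice $(\rho,\tau')=(\tau,1)$ and the monotonicity of $I$ give
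$\tau^{m+1}I(1)\le I(\tau)\le I(1)$. As $\log I(1)=G(z,1)-G_0(z)$ is bounded on
$[a,b]$, the first estimate follows. The choice $(\rho,\tau')=(\frac12,2\tau)$
gives
\begin{equation}\label{eq:energy}
  \int\frac{\Phi}{2\tau}\,\nu_{z,\tau}
  \le\int\exp\Bigl(\frac{\Phi}{2\tau}\Bigr)\nu_{z,\tau}
  =\frac{I(2\tau)}{I(\tau)}\le2^{m+1}.
\end{equation}
Write $v=|w-w_z|$. On $A\cap\{v\le1\}$, the Hessian
$\operatorname{diag}(\gamma z\Sigma,\gamma c^{-\gamma-1})$ of $\Phi$ is positive
definite, uniformly in $w$ and $z\in[a,b]$. So $\Phi\ge\delta v^2$ there, and by
convexity $\Phi\ge\delta v$ where $v\ge1$. In both cases
$\Phi\ge\delta\sqrt\tau\,v$ if $v\ge\sqrt\tau$. Hence
$v\le\sqrt\tau+\Phi/(\delta\sqrt\tau)$ on $A$, and \eqref{eq:energy} gives the
second estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Choose $[a,b]\subset(0,\infty)$ with the range of $h^0$ in its interior. For
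small $\varepsilon$, Lemma~\ref{lem:dilation} gives
$|G(z,\varepsilon\bar\lambda(t))-G_0(z)|\le C\varepsilon|\log\varepsilon|$ on
$[a,b]\times[0,T]$. If $\gamma=1$, integrating in time bounds
$V_\varepsilon-V^0$, and we put $h_\varepsilon=g$. If $\gamma\ne1$, run the
maximal solution $h_\varepsilon$ backward from $T$. While it stays in $[a,b]$,
where $G_0$ is Lipschitz,
\[
  |h_\varepsilon-h^0|(t)\le C\varepsilon|\log\varepsilon|
  +C\int_t^T|h_\varepsilon-h^0|\,\md s,
\]
so $|h_\varepsilon-h^0|\le C\varepsilon|\log\varepsilon|$ by Gronwall's
inequality. For small $\varepsilon$ it thus never reaches $a$ or $b$, and it
exists on $[0,T]$. This proves the value bound and, as $z\mapsto z^{-1/\gamma}$
is Lipschitz on $[a,b]$, part (i). For either utility, the mode
$w_{h_\varepsilon(t)}$ of $\nu^*_\varepsilon$ is within
$C\varepsilon|\log\varepsilon|\le C\sqrt\varepsilon$ of $(\widehat u,c^0(t))$, and
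the second estimate of Lemma~\ref{lem:dilation} completes (ii).
\end{proof}

\section{Proofs for Section~\ref{sec:pi}}\label{app:pi}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $f_n=\exp(1-2^n\theta)$, so that $f_0\ge1$ and $f_n^2\le3f_{n+1}$. Assume that
$d_n\le Df_n$, and fix $t$. If $2^{n+1}\theta(t)\le1$, then
$d_{n+1}(t)\le D\le Df_{n+1}(t)$. Otherwise $2^{n+1}\theta\ge1$ on $[t,T]$, where
consequently $-f_{n+1}'=3BD\,2^{n+1}\theta f_{n+1}\ge BDf_n^2$. Therefore
\[
  d_{n+1}(t)\le BD^2\int_t^Tf_n^2\,\md s
  \le-D\int_t^Tf_{n+1}'\,\md s\le Df_{n+1}(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
Write $J_n=J^{\nu_n}$, and omit the argument $\tau=\lambda(t)$.

\smallskip
\noindent\emph{The update.}
Under $\nu_0$ the law of $X/x$ does not depend on $x$. Hence $J_0=z_0U$ if
$\gamma\ne1$, and $J_0=g\log x+J_0(t,1)$ if $\gamma=1$. Whenever $J_n$ has this
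form, with slope $z_n>0$, and is $C^1$ in $t<T$, It\^o's formula for
\eqref{eq:gbm} gives
\[
  q^{\nu_n}=x^{1-\gamma}\Bigl[\partial_tJ_n(t,1)+U(c)
  +z_n\Bigl(r+e^\top u-c-\frac\gamma2u^\top\Sigma u\Bigr)\Bigr].
\]
So $\beta=z_ne$ and $K=\gamma z_n\Sigma$. In the variable $\gamma\mu$, the
objective in \eqref{eq:update} is a positive multiple of that in \eqref{eq:qp},
and its minimizer is $\mu=\widehat u$. Thus $\nu_{n+1}=\nu[z_n]$. If $\gamma=1$,
this gives $\nu_1=\nu[g]=\nu^*$. Its value again has slope $g$, which proves (i).
From now on $\gamma\ne1$.

\smallskip
\noindent\emph{Bounds on the iterates.}
Suppose that $\nu_n$ is admissible and $J_n=z_nU$, where $z_n\in C^1([0,T])$ is
positive and
\begin{equation}\label{eq:evaluation}
  \frac{z_n'}{1-\gamma}+F(z_n;\nu_n)=0\quad\text{on }[0,T),\qquad z_n(T)=1.
\end{equation}
For $n=0$ this holds by hypothesis and \eqref{eq:pointwise}. The policy
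$\nu_{n+1}=\nu[z_n]$ is admissible. By the identity in \eqref{eq:support},
equation \eqref{eq:evaluation} with index $n+1$ is linear with continuous
coefficients. Let $z_{n+1}$ be its solution, so that $J_{n+1}=z_{n+1}U$ by
\eqref{eq:difference}. Since $F(z_n;\nu_{n+1})=G(z_n)\ge F(z_n;\nu_n)$, identity
\eqref{eq:difference} with $\varphi=J_n$ gives $J_n\le J_{n+1}$. Also
$J_{n+1}\le V$. Hence $z_{n+1}(t)$ lies between $z_n(t)$ and $h(t)$, and in
particular it is positive. By induction, $h$ and all $z_n$ take values in one
interval $[a,b]\subset(0,\infty)$, and
$d_n:=|z_n-h|\le D:=\|z_0-h\|_\infty$.

\smallskip
\noindent\emph{The rate.}
Let $y,z\in[a,b]$. As $G$ is Lipschitz there, \eqref{eq:gibbs} gives
$|\log\nu_y-\log\nu_z|\le C|y-z|N$. The inequality
$|\nu_y-\nu_z|\le(\nu_y+\nu_z)|\log\nu_y-\log\nu_z|$ and \eqref{eq:tail} then give
\begin{equation}\label{eq:lipschitz}
  \int N\,|\nu_y-\nu_z|\le C|y-z|.
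\end{equation}
By \eqref{eq:support} with $y$ and $z$ exchanged, $G(y)-G(z)\le(y-z)S(y)$. Since
$|\psi|\le CN$, it follows that
\[
  0\le G(y)-F(y;\nu_z)\le(y-z)\int\psi\,(\nu_y-\nu_z)\le C|y-z|^2 .
\]
Apply \eqref{eq:difference} with $\varphi=V$, $\nu=\nu[z_n]$ and $x=1$. With the
moment bound of Lemma~\ref{lem:gibbs}(iii), we obtain
\[
  d_{n+1}(t)=|1-\gamma|\,\mE_{t,1}\int_t^TX_s^{1-\gamma}
  \bigl[G(h)-F(h;\nu_{z_n})\bigr]\,\md s\le B\int_t^Td_n^2\,\md s,
\]
where $B$ does not depend on $n$. Lemma~\ref{lem:barrier} yields
$d_n\le3D\exp(-\alpha2^n)$ with $\alpha=\exp(-3BDT)$. Passing to a marginal does
not increase an $L^1$ distance, so \eqref{eq:lipschitz} bounds both norms in (ii)
by $Cd_{n-1}$. Finally, $\nu_n$ has mode $(\widehat u,z_{n-1}^{-1/\gamma})$, so
$|m_n-h^{-1/\gamma}|\le Cd_{n-1}$ as well.
\end{proof}

\end{document}
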